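\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Lv}{\mathcal{L}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Inn}{Inn}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{On the Attainable Polarization Levels of Automorphic-Symmetric Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When Ar{\i}kan's transformation is based on a finite group, the synthetic channels approach projections onto quotient groups. Nasser proved that if the group is Abelian and the channel is symmetric under its automorphisms, then only characteristic subgroups can occur as polarization levels. We ask which subgroups do occur. For every finite group $G$ and every group $A$ of automorphisms, we show that the levels of an $A$-symmetric channel are $A$-invariant normal subgroups, and that a single $A$-symmetric channel has all of these subgroups as levels. Such channels exist arbitrarily close to every generalized $q$-symmetric channel. For Abelian $G$, we also give an explicit family of levels shared by all generalized $q$-symmetric channels that are not erasure channels. If $G=\Z_n^r$ and $n$ has at most one odd prime divisor, the levels of these channels are exactly the characteristic subgroups.
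\end{abstract}

\section{Introduction}

Ar{\i}kan's polar codes \cite{Arikan} reach the symmetric capacity of binary-input channels with quasi-linear complexity. They come from a recursion that splits a channel into a worse one and a better one. After many rounds, nearly every resulting channel reveals either all of its input or none of it.

The recursion makes sense over any finite group $G$, but its limits can then reveal the input modulo a normal subgroup \cite{STA,ParkBarg,SahebiPradhan,NT}. The subgroups that arise with positive frequency are the \emph{polarization levels} of the channel. Their frequencies were computed for modular arithmetic erasure channels in \cite{Sakai}. Two incomparable levels can be obtained on $\Z_2^2$ from a product of binary channels whose polarized sets are not aligned \cite{HKU,RSH}. The work closest to ours is \cite{Nasser}, whose main theorem states that the levels of an automorphic-symmetric channel over an Abelian group are characteristic subgroups. That theorem is an upper bound on the set of levels. Each characteristic subgroup is trivially the level of its own projection channel, but this does not tell us whether the bound is ever attained by one channel, nor whether it is attained by the $q$-symmetric channels that motivate it. These are the questions that we study.

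Section \ref{sec:pre} fixes the notation. In Section \ref{sec:levels} we give two tests for a subgroup to be a level. In Section \ref{sec:A} we extend the theorem of \cite{Nasser} to all finite groups and all groups $A$ of automorphisms, in a quantitative form that also covers channels that are only nearly symmetric (Theorem \ref{thm:upper}). We then prove our main result: for every $G$ and $A$, the bound is attained by a single channel (Theorem \ref{thm:sharp}). Section \ref{sec:gauss} treats Gaussian limits of synthetic channels over Abelian groups. We use these limits in Section \ref{sec:qsc} to find explicit levels of every generalized $q$-symmetric channel that is not an erasure channel (Theorem \ref{thm:qsc}). This determines all the levels of such a channel when $G=\Z_n^r$ and $n=2^ap^b$ with $p$ an odd prime. The cases that we cannot decide are described in Section \ref{sec:disc}.

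\section{Preliminaries}
\label{sec:pre}

Let $G$ be a finite group of order $q\geq 2$, written multiplicatively until Section \ref{sec:gauss}. Logarithms are natural. Given a channel $W:G\longrightarrow\mathcal{Y}$ with $\mathcal{Y}$ finite, let $X$ be a uniform input and $Y$ the output. We put $I(W)=I(X;Y)$, and $I_H(W)=I(XH;Y)$ for a normal subgroup $H$. The channel that outputs $XH$ is denoted by $D_H$. The polar transforms are
\begin{align*}
W^-(y_1,y_2|u_1)&=\frac1q\sum_{u_2\in G}W(y_1|u_1u_2)W(y_2|u_2),\\
W^+(y_1,y_2,u_1|u_2)&=\frac1q W(y_1|u_1u_2)W(y_2|u_2).
\end{align*}
Applying them along $s\in\{-,+\}^n$ gives the synthetic channel $W^s$. We write $W^{-k}$ and $W^{+m}$ for the results of $k$ minus steps and of $m$ plus steps.

A channel is \emph{$\delta$-determined} by $H$ if both $I(W)$ and $I_H(W)$ are within $\delta$ of $\log|G/H|$. We use the polarization theorem of Nasser and Telatar \cite[Section VI]{NT}: for every finite group, every $W$ and every $\delta>0$, the fraction of $s\in\{-,+\}^n$ for which $W^s$ is $\delta$-determined by some normal subgroup tends to $1$.

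Let $P=(\mathbb{P}(X=x|Y))_{x\in G}$ be the random posterior. Its law is the \emph{Blackwell measure} of $W$. As in \cite{NasserConv}, convergence of channels means weak convergence of these measures. The functionals $I_H$ are continuous for this convergence.

\begin{definition}
Let $A$ be a set of permutations of $G$. We call $W$ \emph{$A$-symmetric} if to each $f\in A$ there corresponds a permutation $\pi$ of $\mathcal{Y}$ with $W(\pi(y)|f(x))=W(y|x)$ for all $x,y$. If $A$ contains all permutations of $G$, we call $W$ \emph{fully symmetric}.
\end{definition}

The automorphic-symmetric channels of \cite{Nasser} are the case $A=\Aut(G)$. If $A\subseteq\Aut(G)$, then $A$-symmetry passes to $W^-$ and $W^+$: apply $\pi$ to $y_1,y_2$ and $f$ to $u_1,u_2$. This is the argument of \cite[Lemma 3]{Nasser}, and it does not need commutativity.

\begin{definition}[\cite{Nasser}]
A \emph{generalized $q$-symmetric channel} draws a finitely valued random number $\eta\in[-\frac1{q-1},1]$ independently of the input, and outputs $\eta$ together with a symbol $X'\in G$ such that
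$$\mathbb{P}(X'=x'|X=x,\eta)=\frac{1-\eta}{q}+\eta\,\ind{x'=x}.$$
It is a \emph{$q$-symmetric channel} if $\eta$ is constant. We call it \emph{non-erasure} if $\mathbb{P}(0<|\eta|<1)>0$.
\end{definition}

These channels are fully symmetric. If $|\eta|\in\{0,1\}$ almost surely, the channel is equivalent to a $q$-ary erasure channel, which has no level other than $\{1\}$ and $G$ \cite[Section IV]{Nasser}.

\section{Polarization Levels}
\label{sec:levels}

Let $W_n$ be obtained from $W$ by $n$ steps with independent uniform signs.

\begin{lemma}
\label{lem:limit}
For every normal subgroup $H$, the process $I_H(W_n)$ is a submartingale, and $I(W_n)$ is a martingale. Almost surely, there is a unique normal subgroup $K=K_W$ such that
\begin{equation}
\label{eq:limit}
I_H(W_n)\to\log|G/HK|\quad\text{for every normal subgroup }H.
\end{equation}
\end{lemma}
\begin{proof}
The first claim is standard. By the chain rule,
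$$I_H(W^-)+I_H(W^+)\geq I(U_1H,U_2H;Y_1,Y_2)=2I_H(W),$$
with equality for $H=\{1\}$. These bounded processes therefore converge almost surely. By the polarization theorem, there is almost surely a $K$ for which $I(W_n)$ and $I_K(W_n)$ both tend to $\log|G/K|$. For the channel $W_n$, the entropy of $XK$ given $Y$ and the quantity $I(X;Y|XK)$ then tend to $0$. Since
$$I(XH;Y)+I(XH;XK|Y)=I(XH;XK)+I(XH;Y|XK),$$
the limit of $I_H(W_n)$ is $I(XH;XK)=\log|G/HK|$. Finally, $K$ is unique because it is the largest $H$ for which this limit equals $\lim I(W_n)$.
\end{proof}

\begin{definition}
Let $\nu_W(H)=\mathbb{P}(K_W=H)$. We call $H$ a \emph{level} of $W$ if $\nu_W(H)>0$, and we write $\Lv(W)$ for the set of levels.
\end{definition}

By \eqref{eq:limit}, for $0<\delta<\log 2$ the fraction of synthetic channels that are $\delta$-determined by $H$ tends to $\nu_W(H)$. Thus $W$ $\mathcal{H}$-polarizes in the sense of \cite{Nasser} if and only if $\Lv(W)\subseteq\mathcal{H}$. Note also that $\Lv(W^s)\subseteq\Lv(W)$ for every $s$.

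\begin{proposition}
\label{prop:test}
A normal subgroup $H$ is a level of $W$ if and only if $\Delta_H(W^s)<\log2$ for some $s$, where $\Delta_H=\log|G/H|+I-2I_H$. In particular, $H$ is a level whenever $D_H$ is a limit of synthetic channels of $W$.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:limit}, $\Delta_H(W_n)$ is a bounded supermartingale with limit $\log\frac{|HK|}{|H|}+\log\frac{|HK|}{|K|}$. This limit is $0$ if $K=H$, which gives necessity. It is at least $\log 2$ if $K\neq H$, so $(1-\nu_W(H))\log2\leq\Delta_H(W)$. Applying this to $W^s$ gives sufficiency. The last claim holds because $\Delta_H$ is continuous and $\Delta_H(D_H)=0$.
\end{proof}

Our second test combines the Bhattacharyya parameters of \cite{STA,SahebiPradhan} with the Fourier transform of the posterior, which was used for polarization in \cite{NTFourier}. For $d\in G$, define
$$Z_d(W)=\E\sum_x\sqrt{P(x)P(xd)},\qquad R_d(W)=\E\sum_xP(x)P(xd).$$
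The definition of $W^+$ gives $Z_d(W^+)=Z_d(W)^2$. The vector $(R_d)_d$ is the law of $T=X^{-1}\tilde X$, where $X$ and $\tilde X$ are drawn independently from $P$. For an irreducible unitary representation $\rho$, let $\hat P(\rho)=\sum_xP(x)\rho(x)$ and
$$F_\rho(W)=\frac{\tr\E\rho(T)}{\dim\rho}=\frac{\E\tr\big(\hat P(\rho)^*\hat P(\rho)\big)}{\dim\rho}\in[0,1].$$

\begin{definition}
A channel $W$ \emph{exposes} a normal subgroup $H$ if
$$\min_{\rho:\,H\subseteq\ker\rho}F_\rho(W)>\max_{\rho:\,H\not\subseteq\ker\rho}F_\rho(W),$$
where an empty maximum is $0$.
\end{definition}

\begin{proposition}
\label{prop:expose}
Let $W$ have positive transition probabilities and be symmetric under the group $\Inn(G)$ of inner automorphisms. If $W$ exposes $H$, then $H\in\Lv(W)$.
\end{proposition}
\begin{proof}
By symmetry, $d\mapsto R_d$ is a class function, so $\E\rho(T)=F_\rho\cdot\mathrm{Id}$ by Schur's lemma. The input of $W^-$ is $X_1X_2^{-1}$, so its variable $T$ is $X_2T_1T_2^{-1}X_2^{-1}$ with $T_1,T_2$ independent. Taking traces gives $F_\rho(W^-)=F_\rho(W)^2$. With $J=2^k$, Fourier inversion now yields
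\begin{equation}
\label{eq:inv}
R_1(W^{-k})-R_d(W^{-k})=\frac1q\sum_\rho F_\rho(W)^J\,\dim\rho\,\big(\dim\rho-\re\tr\rho(d)\big).
\end{equation}
The last factor is zero if $d\in\ker\rho$ and positive otherwise.

All posterior probabilities of $W$ are at least some $c>0$. The same bound holds for $W^{-k}$, whose posteriors are convolutions. Since
$$1-Z_d=\tfrac12\E\sum_x\big(\sqrt{P(x)}-\sqrt{P(xd)}\big)^2,\qquad R_1-R_d=\tfrac12\E\sum_x\big(P(x)-P(xd)\big)^2,$$
every $W^{-k}$ satisfies $\frac14(R_1-R_d)\leq1-Z_d\leq\frac1{4c}(R_1-R_d)$.

Let $\alpha>\beta$ be the minimum and the maximum in the definition of exposure. If $d\in H$, then \eqref{eq:inv} gives $1-Z_d(W^{-k})=O(\beta^J)$. If $d\notin H$, then some irreducible representation of $G/H$ is nontrivial at $d$, so $1-Z_d(W^{-k})\geq c'\alpha^J$ with $c'>0$.

Fix $\gamma\in(\beta,\alpha)$ and choose $m$ with $\gamma^{-J}\leq2^m<2\gamma^{-J}$. As $k\to\infty$, the parameter $Z_d((W^{-k})^{+m})=Z_d(W^{-k})^{2^m}$ tends to $1$ for $d\in H$ and to $0$ for $d\notin H$. In any subsequential limit of these channels, the posterior is therefore uniform on a coset of $H$. So the limit is $D_H$, and Proposition \ref{prop:test} applies.
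\end{proof}

\section{$A$-Symmetric Channels}
\label{sec:A}

Fix a subgroup $A$ of $\Aut(G)$. Let $\mathcal{N}_A$ be the set of normal subgroups $H$ with $f(H)=H$ for all $f\in A$. For a normal subgroup $H$, let $H^A$ be the smallest member of $\mathcal{N}_A$ that contains $H$.

\begin{theorem}
\label{thm:upper}
Let $W$ be any channel with input alphabet $G$, and let $V$ be an $A$-symmetric channel that is degraded from $W$. Then
$$\sum_H\nu_W(H)\log\frac{|H^A|}{|H|}\leq I(W)-I(V).$$
In particular, $\Lv(W)\subseteq\mathcal{N}_A$ if $W$ is $A$-symmetric.
\end{theorem}
\begin{proof}
Run $V_n$ and $W_n$ with the same signs. As in \cite{Nasser}, symmetry gives $I_{f(H)}(V_n)=I_H(V_n)$ for $f\in A$. Taking $H=K_V$ in \eqref{eq:limit} shows that $f(K_V)=K_V$. The transforms preserve degradation, so $I_H(V_n)\leq I_H(W_n)$. Taking $H=K_V$ again shows that $K_W\subseteq K_V$, and hence $K_W^A\subseteq K_V$. The martingale property gives $I(W)-I(V)=\E\log(|K_V|/|K_W|)$, and the inequality follows. For the last claim, take $V=W$.
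\end{proof}

Equality holds for $W=D_H$ and $V=D_{H^A}$. For Abelian $G$, the choice $A=\Aut(G)$ and $V=W$ recovers the bound of \cite{Nasser}.

We now build one channel that has every member of $\mathcal{N}_A$ as a level. It will expose a different subgroup after each number of plus steps. The next lemma provides the required degrees of freedom. Let
$$g(\ell)=\frac1{2\cosh(\ell/2)},\qquad\text{so that}\qquad\frac{ab}{a+b}=\sqrt{ab}\;g\Big(\log\frac ab\Big)\quad\text{for }a,b>0.$$

\begin{lemma}
\label{lem:free}
Let $\bar\mu$ be a finite measure on $\mathbb{R}$ and let $M\geq1$. There are real numbers $\ell_0,\ldots,\ell_M$ with the following property. Put $\sigma_j=\delta_{\ell_j}+\delta_{-\ell_j}$, $\mu(c)=\sum_{j=0}^Mc_j\sigma_j$ and
$$\Phi_m(c)=\int g\;d\big(\bar\mu+\mu(c)\big)^{*2^m},\qquad1\leq m\leq M,$$
where $*$ denotes convolution. Then for every $\tau>0$, the image of $(0,\tau)^{M+1}$ under $\Phi=(\Phi_1,\ldots,\Phi_M)$ has nonempty interior.
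\end{lemma}
\begin{proof}
Let $\ell_0=1$ and $k_m=g*\sigma_0^{*(2^m-1)}$. The Fourier transforms $\hat g(y)(2\cos y)^{2^m-1}$ of these even functions are linearly independent, because $\hat g\neq0$ near $0$. We can therefore choose $\ell_1,\ldots,\ell_M$ so that the matrix $(k_m(\ell_j))_{m,j=1}^M$ is invertible. With $N=2^m$,
$$\frac{\partial\Phi_m}{\partial c_j}=N\int g\;d\Big[\big(\bar\mu+\mu(c)\big)^{*(N-1)}*\sigma_j\Big].$$
At $c=(c_0,0,\ldots,0)$, this derivative divided by $2Nc_0^{N-1}$ tends to $k_m(\ell_j)$ as $c_0\to\infty$. So $\det(\partial\Phi_m/\partial c_j)_{m,j=1}^M$ is a nonzero polynomial in $c$. It is nonzero at some point of $(0,\tau)^{M+1}$, and $\Phi$ is a submersion there.
\end{proof}

\begin{theorem}
\label{thm:sharp}
Let $G$ be any finite group and $A$ any subgroup of $\Aut(G)$. Let $W_0$ be a fully symmetric channel and let $0<\epsilon<1$. There is an $A$-symmetric channel $W$ such that
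$$\Lv(W)=\mathcal{N}_A.$$
Its output alphabet is finite and contains that of $W_0$, and $W(\cdot|x)$ is within total variation distance $2\epsilon$ of $W_0(\cdot|x)$ for every $x$. Every $A$-symmetric channel sufficiently close to $W$ has the same levels.
\end{theorem}
\begin{proof}
Let $H_1,\ldots,H_M$ be the members of $\mathcal{N}_A$ other than $\{1\}$, and let $\mathcal{Y}_0$ be the output alphabet of $W_0$. For a channel $V$ and inputs $x\neq x'$, define the measure
$$\Lambda^V_{x,x'}=\sum_y\sqrt{V(y|x)V(y|x')}\;\delta_{\log(V(y|x)/V(y|x'))},$$
where $y$ runs over the outputs that are possible under both inputs. By full symmetry, $\bar\mu=(1-\epsilon)\Lambda^{W_0}_{x,x'}$ does not depend on $x,x'$. Apply Lemma \ref{lem:free} to $\bar\mu$ and $M$.

\emph{Step 1: a family of channels.} For each $d\neq1$, take $c^d\in(0,\tau)^{M+1}$ with $c^d=c^{d^{-1}}$, and put $\mu_d=\mu(c^d)$. Define a channel $V$ with three kinds of outputs.
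\begin{itemize}
\item For $y\in\mathcal{Y}_0$, let $V(y|x)=(1-\epsilon)W_0(y|x)$.
\item For $x\in G$, $d\neq1$ and $\ell\in\{\pm\ell_0,\ldots,\pm\ell_M\}$, there is a \emph{pair output} $(x,d,\ell)$. It has probability $\frac12\mu_d(\{\ell\})e^{\ell/2}$ under the input $x$, probability $\frac12\mu_d(\{\ell\})e^{-\ell/2}$ under $xd$, and probability $0$ under the other inputs.
\item With the remaining probability, the channel reveals its input.
\end{itemize}
The total probability of the pair outputs does not depend on the input, and we fix $\tau$ so small that it is at most $\epsilon/2$. The pair outputs possible under both $x$ and $xd$ are $(x,d,\ell)$ and $(xd,d^{-1},\ell)$. Hence $\Lambda^V_{x,xd}=\bar\mu+\mu_d$.

\emph{Step 2: the effect of plus steps.} The channel $V$ is symmetric under left translations. So $V^{+m}$ is equivalent to the channel $V_N$ that sends the same input through $N=2^m$ independent copies of $V$. For $d\neq1$,
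$$R_d(V^{+m})=\frac1q\sum_x\sum_{\mathbf y}\frac{V_N(\mathbf y|x)V_N(\mathbf y|xd)}{\sum_zV_N(\mathbf y|z)}.$$
By full symmetry, the contribution of $\mathbf y\in\mathcal{Y}_0^N$ does not depend on $d$. Every other contributing $\mathbf y$ contains a pair output, so only $z=x$ and $z=xd$ appear in its denominator. These sequences contribute $\int g\,d(\bar\mu+\mu_d)^{*N}-\int g\,d\bar\mu^{*N}$. Consequently,
\begin{equation}
\label{eq:R}
R_d(V^{+m})=C_m+\Phi_m(c^d),\qquad d\neq1,\quad1\leq m\leq M,
\end{equation}
where $C_m$ depends neither on $d$ nor on the vectors $c^d$.

\emph{Step 3: the choice of parameters.} By Lemma \ref{lem:free}, the image $\Phi((0,\tau)^{M+1})$ contains a cube $r+[0,\delta]^M$ with $\delta>0$. For each $v\in\{0,1\}^M$, fix a preimage of $r+\delta v$. Let $c^d$ be the preimage fixed for $v=(\ind{d\in H_m})_m$. This vector is unchanged if $d$ is inverted, conjugated, or mapped by an element of $A$. So $V$ is symmetric under $A$ and $\Inn(G)$, with $f$ acting on the pair outputs by $(x,d,\ell)\mapsto(f(x),f(d),\ell)$.

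Put $b_m=C_m+r_m$. This number is nonnegative, since it is a possible value of \eqref{eq:R}. For a suitable constant $a_m$ and all $d\in G$, we have
$$R_d(V^{+m})=a_m\ind{d=1}+\delta\,\ind{d\in H_m}+b_m.$$
Since $H_m$ is normal, $\sum_{d\in H_m}\rho(d)=0$ unless $H_m\subseteq\ker\rho$. Thus
$$F_\rho(V^{+m})=a_m+\delta|H_m|\,\ind{H_m\subseteq\ker\rho}+qb_m\ind{\rho\text{ is trivial}},$$
and $V^{+m}$ exposes $H_m$. Moreover, $V$ reveals its input with probability at least $\epsilon/2$. So $F_\rho(V)\geq\epsilon/2$ for all $\rho$, and $V$ exposes $\{1\}$.

\emph{Step 4: positivity.} Obtain $W$ from $V$ by replacing the output with a uniformly random output symbol with probability $\epsilon'\in(0,\epsilon)$. This preserves the symmetries and makes all transition probabilities of $W$ and $W^{+m}$ positive. Exposure is an open condition. So for small $\epsilon'$, the channel $W$ exposes $\{1\}$ and $W^{+m}$ exposes $H_m$ for $1\leq m\leq M$. Proposition \ref{prop:expose} gives $\mathcal{N}_A\subseteq\Lv(W)$. This inclusion persists near $W$, because the condition of Proposition \ref{prop:test} is open. Theorem \ref{thm:upper} gives the reverse inclusion.
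\end{proof}

\begin{corollary}
Over every finite group, each generalized $q$-symmetric channel is a limit of automorphic-symmetric channels whose levels are exactly the characteristic subgroups. It is also a limit of channels whose levels are all the normal subgroups.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:sharp} with $A=\Aut(G)$ and with $A$ trivial.
\end{proof}

\begin{example}
Over $\mathbb{F}_2^r$, an arbitrarily small perturbation of an erasure channel can have every subspace as a level.
\end{example}

\section{Gaussian Channels and Rich Families}
\label{sec:gauss}

From now on $G$ is Abelian and written additively. We put $G[n]=\{x:nx=0\}$, and $H^\perp$ denotes the set of characters that are trivial on $H$.

We need limits of synthetic channels, so we now allow a channel to be any translation-invariant Blackwell measure. Such a measure is described by a \emph{weight vector}: a nonnegative random vector $w=(w_x)_{x\in G}$ with translation-invariant law and $\E w_x=1$, such that
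$$\E\varphi(P)=\tfrac1q\,\E\varphi(w)$$
for every continuous $\varphi$ that is homogeneous of degree one. Every weight vector defines a channel, and $w=qP$ is the \emph{normalized} weight vector of that channel. If $w'$ is an independent copy of $w$, the two transforms have weights
\begin{equation}
\label{eq:weights}
w^-_u=\frac1q\sum_xw_{u+x}w'_x,\qquad w^+_x=w_xw'_x.
\end{equation}
Since $\varphi(w^\pm)$ is continuous and homogeneous in each of $w$ and $w'$, both operations depend only on the Blackwell measures of $w$ and $w'$, and do so continuously. Convergence in law to a weight vector implies convergence of channels, because the means are fixed and hence the entries are uniformly integrable.

For a character $\chi$ we have $F_\chi=\E|\hat P(\chi)|^2$, and we put $Q_\chi=\E|\hat P(\chi)|^4$. A minus step replaces $\hat P(\chi)$ by $\hat P(\chi)\overline{\hat P'(\chi)}$, where $P'$ is an independent copy of $P$. It therefore squares $F_\chi$ and $Q_\chi$.

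\begin{definition}
Let $\theta_\chi=\theta_{\bar\chi}\geq0$ for $\chi\neq1$. The \emph{Gaussian channel} $\Gamma(\theta)$ has weights $\exp(\zeta_x-\frac12\E\zeta_x^2)$, where $\zeta$ is a centered Gaussian vector with $\E\zeta_x\zeta_y=\sum_{\chi\neq1}\theta_\chi\chi(x-y)$. When the $\zeta_x$ are instead independent with variance $t$, we denote the channel by $\Gamma_t$.
\end{definition}

Adding a positive constant to the covariance multiplies the weights by an independent scalar of mean one, and does not change the channel. So $\Gamma_t=\Gamma(\theta)$ for $\theta\equiv t/q$. Since $Z_d(\Gamma_t)=e^{-t/4}$ for $d\neq0$, the channel $\Gamma_t$ tends to $D_G$ as $t\to0$ and to $D_{\{0\}}$ as $t\to\infty$. Also $\Gamma_t^+=\Gamma_{2t}$.

\begin{definition}
A family $\C$ of channels on $G$ is \emph{closed} if it is closed under both transforms and under limits. It is \emph{rich} if it is closed and contains $\Gamma_t$ for arbitrarily small $t>0$.
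\end{definition}

The next lemma is an instance of the classical Gaussian approximation of many weak experiments.

\begin{lemma}
\label{lem:clt}
Let $\C$ be closed, $U_n\in\C$, and $0<f_n\to0$. Suppose that $F_\chi(U_n)/f_n\to\theta_\chi$ and $Q_\chi(U_n)/f_n\to0$ for all $\chi\neq1$. Then there is $c>0$ such that $\Gamma(2^jc\,\theta)\in\C$ for all $j\in\Z$.
\end{lemma}
\begin{proof}
Choose $m_n$ with $2^{m_n}f_n\in[1,2)$, and pass to a subsequence on which this number tends to some $c$. Fix $j$ and let $N=2^{m_n+j}$. Write the normalized weights of $U_n$ as $1+\xi_x$, so that $\xi_x=\sum_{\chi\neq1}\hat P(\chi)\bar\chi(x)$. Translation invariance and the hypotheses give
$$\E\xi_x=0,\qquad N\,\E\xi_x\xi_y\to2^jc\sum_{\chi\neq1}\theta_\chi\chi(x-y),\qquad N\,\E\xi_x^4\to0.$$
Take $N$ independent copies $\xi^{(i)}$. By Lyapunov's theorem, $\sum_i\xi^{(i)}$ converges in law to the Gaussian vector $\zeta$ with this covariance. Also, $\sum_i(\xi_x^{(i)})^2\to\E\zeta_x^2$ and $\max_i|\xi_x^{(i)}|\to0$ in probability. Hence the weights $\prod_i(1+\xi_x^{(i)})$ of $U_n^{+(m_n+j)}$ converge jointly in law to $\exp(\zeta_x-\frac12\E\zeta_x^2)$.
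\end{proof}

Let $H$ be a subgroup. A weight vector $v$ on $G/H$ has the \emph{pullback} $w_x=v_{x+H}$. A weight vector $v$ on $H$ has the \emph{extension} given by $w_x=|G/H|\,v_{x-x_0}$ on $x_0+H$ and by $w_x=0$ elsewhere, where $x_0$ is uniform in $G$ and independent of $v$. Both maps are continuous on channels, and by \eqref{eq:weights} they commute with the transforms. (The product of two extensions vanishes unless their cosets agree. This has probability $1/|G/H|$, which cancels the extra factor $|G/H|$.) For a closed family $\C$, let $\C_{G/H}$ consist of the channels whose pullback lies in $\C$, and let $\C_H$ consist of those whose extension lies in $\C$. Both families are closed.

\begin{definition}
A closed family $\C$ \emph{splits} at a subgroup $H\neq\{0\},G$ if there are $U_n\in\C$ and $\lambda_n,\kappa_n>0$ such that $\kappa_n\to0$, $\kappa_n/\lambda_n\to0$, and for all $\chi\neq1$,
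$$-\log F_\chi(U_n)=\lambda_n-\kappa_n\big(\ind{\chi\in H^\perp}+o(1)\big),\qquad-\log Q_\chi(U_n)\geq\tfrac54\lambda_n.$$
\end{definition}

\begin{proposition}
\label{prop:split}
If $\C$ splits at $H$, then $\C_H$ and $\C_{G/H}$ are rich.
\end{proposition}
\begin{proof}
Fix $B\geq1$. Choose $J_n=2^{k_n}$ with $J_n\kappa_n\in[B,2B)$, and pass to a subsequence on which $J_n\kappa_n\to b$. Then $J_n\lambda_n\to\infty$. Lemma \ref{lem:clt} applies to $U_n^{-k_n}$ with $f_n=e^{-J_n\lambda_n}$, where $\theta_\chi=e^b$ on $H^\perp$ and $\theta_\chi=1$ elsewhere. Up to an additive constant, the covariance of $\Gamma(2^jc\,\theta)$ is
$$t\,\ind{x=y}+t'\,\ind{x-y\in H},\qquad t=2^jcq,\qquad t'=\frac{e^b-1}{|H|}\,t.$$
So $\C$ contains the channel whose weights are the product of the weights of $\Gamma_t$ on $G$ and, independently, the pullback of $\Gamma_{t'}$ on $G/H$.

Fix $\tau>0$ and let $B\to\infty$. If we choose $j$ so that $t\in[\tau,2\tau]$, then $t'\to\infty$, and a subsequence of these channels converges to the extension of some $\Gamma_{t_0}$ on $H$ with $t_0\in[\tau,2\tau]$. If we choose $j$ so that $t'\in[\tau,2\tau]$, then $t\to0$, and a subsequence converges to the pullback of some $\Gamma_{t_0}$ on $G/H$ with $t_0\in[\tau,2\tau]$. Since $\tau$ is arbitrary, both families are rich.
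\end{proof}

\section{Generalized $q$-Symmetric Channels}
\label{sec:qsc}

The channel $\Gamma_t$ is invariant under all permutations of $G$, but its synthetic channels need not be. We show that this loss of symmetry makes rich families split in two ways. In this section $t\to0$, implied constants may depend on $G$, and $p$ is the smallest prime divisor of $q$.

\begin{lemma}
\label{lem:double}
If $q$ is even and $2G\neq\{0\}$, then every rich family splits at $2G$.
\end{lemma}
\begin{proof}
We use the channels $U^+$, where $U=\Gamma_t^-$.

For $\Gamma_t$, the variables $t^{-1/2}\hat P(\chi)$, $\chi\neq1$, converge jointly in law and with all moments to $\frac1q\sum_x\zeta_x\chi(x)$, where the $\zeta_x$ are independent standard Gaussians. Indeed, $(w_x-1)/\sqrt t$ converges in every $L^r$, $r<\infty$, and all positive and negative moments of $\sum_xw_x$ stay bounded. Let $a_\chi$ denote $\hat P(\chi)$ for the channel $U$. By the symmetry of $\Gamma_t$, the number $F=\E|a_\chi|^2\sim(t/q)^2$ is the same for all $\chi\neq1$. For $\chi,\psi\neq1$, the rule for a minus step and Wick's formula give
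\begin{equation}
\label{eq:wick}
\E|a_\chi|^j=O(F^{j/2}),\qquad\E|a_\chi|^2|a_\psi|^2=F^2\Big(\big(1+\ind{\psi=\chi}+\ind{\psi=\bar\chi}\big)^2+o(1)\Big).
\end{equation}

For $\Gamma_t$, the moment $\E P(x)P(y)P(z)$ depends only on which of $x,y,z$ coincide. So for nontrivial characters, $\E\hat P(\chi_1)\hat P(\chi_2)\hat P(\chi_3)$ is a constant times $\ind{\chi_1\chi_2\chi_3=1}$. A minus step preserves this form. Write the normalized weights of $U$ as $1+\xi_x$. By Fourier inversion, the moments of $\xi$ of order at most three are invariant under all permutations of $G$.

Let $\xi'$, with coefficients $a'_\chi$, be an independent copy of $\xi$. Fix $\chi\neq1$ and put
$$C=\frac1q\sum_x\xi_x\xi'_x=\sum_{\psi\neq1}a_\psi\overline{a'_\psi},\qquad S=\frac1q\sum_x(1+\xi_x)(1+\xi'_x)\chi(x)=a_\chi+a'_\chi+\frac1q\sum_x\xi_x\xi'_x\chi(x).$$
Then $|S|\leq1+C\leq q$. By \eqref{eq:weights},
$$F_\chi(U^+)=\E\frac{|S|^2}{1+C}=\E\,|S|^2(1-C+C^2)+O(F^{7/2}),$$
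since the error is at most $\E|S||C|^3$. Split the polynomial $|S|^2(1-C+C^2)$ according to its degrees $(i,j)$ in $(\xi,\xi')$.
\begin{itemize}
\item The parts with $i+j\geq7$ contribute $O(F^{7/2})$.
\item A part with $i,j\leq3$ contributes $\sum_{x,y}\chi(x-y)e(x,y)$, where by permutation invariance $e(x,y)$ depends only on whether $x=y$. This sum does not depend on $\chi$.
\item The only other parts are $|a_\chi|^2C^2$ and $|a'_\chi|^2C^2$. By \eqref{eq:wick}, each contributes
$$F\sum_{\psi\neq1}\E|a_\chi|^2|a_\psi|^2=F^3\big(q+5+2\cdot\ind{\chi^2=1}+o(1)\big).$$
\end{itemize}
Hence $F_\chi(U^+)=F_*+4F^3(\ind{\chi^2=1}+o(1))$, where $F_*\sim2F$ does not depend on $\chi$. Furthermore,
$$Q_\chi(U^+)=\E\frac{|S|^4}{(1+C)^3}\leq8\,\E|S|^4+q\,\mathbb{P}(|C|>\tfrac12)=O(F^2).$$
As $\chi^2=1$ means $\chi\in(2G)^\perp$, we can take $\lambda=-\log F_*$ and $\kappa=4F^3/F_*$.
\end{proof}

For the second splitting, let $1+\xi_x$ and $1+\xi'_x$ now denote the independent lognormal weights of two copies of $\Gamma_t$. The channel $\Gamma_t^-$ has weights
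$$v_u=1+\bar\xi+\bar\xi'+B_u,\qquad B_u=\frac1q\sum_x\xi_{u+x}\xi'_x,$$
where $\bar\xi$ and $\bar\xi'$ are the averages of $\xi$ and $\xi'$.

\begin{lemma}
\label{lem:expand}
Let $d\neq0$ and $Z_d=\E\sqrt{v_0v_d}$.
\begin{enumerate}
\item[(a)] There are $z=z(t)$ and a constant $c>0$, both independent of $d$, with $Z_d=z+c\,t^{2p}\ind{pd=0}+O(t^{2p+1/2})$.
\item[(b)] For distinct $u_1,\ldots,u_k$, we have $\E(v_{u_1}\cdots v_{u_k})^{1/k}=1-\frac{k-1}{2kq}t^2+O(t^{5/2})$.
\item[(c)] Under the probability density $\sqrt{v_0v_d}/Z_d$, the variable $\ell=\log(v_0/v_d)$ is symmetric, has variance $\frac{2t^2}q(1+O(\sqrt t))$, and has fourth moment $O(t^4)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In every $L^r$, $r<\infty$, we have $\xi_x=O(\sqrt t)$, $B_u=O(t)$ and $v_u^{\pm1}=O(1)$. With H\"older's inequality, these bounds control all the Taylor remainders below.

(a) Up to an error $O(t^{2p+1/2})$, the variable $\sqrt{v_0v_d}$ is a linear combination of the monomials $\bar\xi^{\,i}(\bar\xi')^{j}B_0^kB_d^l$ with $i+j+2k+2l\leq4p$. The coefficients do not depend on $d$, and that of $B_0^pB_d^p$ is $\binom{1/2}{p}^2>0$.

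Expand the expectation of a monomial by the moment--cumulant formula. Each term corresponds to a partition of the factors $\xi$ and a partition of the factors $\xi'$. All blocks have size at least two, and the factors in a block must have the same position. Regard the blocks as the left and right vertices of a bipartite multigraph, with an edge labelled $u$ for each factor $B_u$. The term is a coefficient independent of $d$, multiplied by the number of ways to place the vertices in $G$ so that, on each edge, the left position minus the right position equals the label.

This number is $q^{\#\text{components}}$ if the signed sum of the labels on every cycle is zero, and it is $0$ otherwise. On a cycle of length $2r$, the signed sum is $nd$ for an integer $n$ with $|n|\leq r$. The graph has at most $2p$ vertices, so $r\leq p$. Also $nd\neq0$ whenever $0<|n|<p$. The term can thus depend on $d$ only if some cycle has $|n|=p$. In that case the graph is one cycle of length $2p$ with alternating labels, and the monomial is $B_0^pB_d^p$. Such terms exist, and each equals $q^{1-2p}(e^t-1)^{2p}\ind{pd=0}$. This proves (a).

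(b) We have $\E B_uB_{u'}=\frac1q(e^t-1)^2\ind{u=u'}$. The arithmetic mean of the $v_{u_i}$ has expectation $1$. It exceeds their geometric mean by $\frac1{2k}\sum_i(B_{u_i}-\bar B)^2+O(t^{5/2})$, where $\bar B$ is the average of the $B_{u_i}$. Taking expectations gives (b).

(c) The vectors $(v_u)_u$ and $(v_{d-u})_u$ have the same law, which gives the symmetry. The moments follow from $\ell=B_0-B_d+O(t^{3/2})$, since the density is $1+O(\sqrt t)$.
\end{proof}

\begin{lemma}
\label{lem:torsion}
If $G[p]\neq G$, then every rich family splits at $G[p]$.
\end{lemma}
\begin{proof}
Choose $N=2^m$ with $t^{1/4}\leq Nt^{2p}<2t^{1/4}$, so that $Nt^2\geq t^{-7/4}$. We use $U=(\Gamma_t^-)^{+m}$, whose weight vector $w$ is the product of $N$ independent copies of $v$. Put
$$\omega=cNt^{2p},\qquad r=\pi z^N(4\pi Nt^2/q)^{-1/2}.$$
By Lemma \ref{lem:expand}(a),(b), we have $z=1-t^2/(4q)+O(t^{5/2})$, $r=O(\sqrt t)$, and
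\begin{equation}
\label{eq:ZN}
Z_d^N=z^N\big(1+\omega\ind{pd=0}+O(\sqrt t)\big),\qquad d\neq0.
\end{equation}

\emph{Reduction to pairs.} Fix $\chi\neq1$. For $j=1,2$, let
$$\varphi_j(w)=\Big(\sum_xw_x\Big)\bigg(1-\Big|\frac{\sum_xw_x\chi(x)}{\sum_xw_x}\Big|^{2j}\bigg).$$
Then $1-F_\chi(U)=\frac1q\E\varphi_1(w)$ and $1-Q_\chi(U)=\frac1q\E\varphi_2(w)$. Let $w^{x,y}$ be $w$ with all entries other than $w_x,w_y$ set to zero. The function $\varphi_j$ is Lipschitz on the nonnegative orthant and vanishes on the coordinate axes. Therefore $\varphi_j(w)$ differs from $\sum_{\{x,y\}}\varphi_j(w^{x,y})$ by at most a constant times the third largest entry of $w$. That entry is at most the sum of $(w_{u_1}w_{u_2}w_{u_3})^{1/3}$ over triples of distinct positions. By Lemma \ref{lem:expand}(b), this sum has expectation $z^N\exp(-(1+o(1))Nt^2/(12q))$, which is $O(r\sqrt t)$.

\emph{The contribution of a pair.} Let $\gamma_d=1-\re\chi(d)\in[0,2]$ and $L=\log(w_0/w_d)$. A direct calculation gives
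$$\varphi_1(w^{0,d})=2\gamma_d\sqrt{w_0w_d}\,g(L),\qquad\varphi_2(w^{0,d})=\sqrt{w_0w_d}\,\big(4\gamma_dg(L)-4\gamma_d^2g(L)^3\big).$$
Both $g$ and $g^3$ are even Schwartz functions, with integrals $\pi$ and $\pi/8$. Let $h$ be either of them. Let $\Psi$ and $\sigma^2$ be the characteristic function and the variance of $\ell$ in Lemma \ref{lem:expand}(c). Then
$$\E\sqrt{w_0w_d}\,h(L)=\frac{Z_d^N}{2\pi}\int\hat h(y)\Psi(y)^N\,dy.$$
The range $|y|>t^{-1/2}$ contributes less than any power of $t$ to the integral. On the remaining range, $\Psi(y)^N=\exp(-\frac12N\sigma^2y^2(1+O(t)))$ and $\hat h(y)=\int h+O(y^2)$. Since $1/(N\sigma^2)=O(t^{7/4})$, we obtain
$$\E\sqrt{w_0w_d}\,h(L)=Z_d^N\,(4\pi Nt^2/q)^{-1/2}\big(1+O(\sqrt t)\big)\int h.$$

\emph{Summation.} By translation invariance, the sum over unordered pairs is $q/2$ times the sum over the pairs $\{0,d\}$ with $d\neq0$. Using \eqref{eq:ZN}, we get
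\begin{align*}
1-F_\chi(U)&=r\Big(\sum_d\gamma_d\big(1+\omega\ind{pd=0}\big)+O(\sqrt t)\Big),\\
1-Q_\chi(U)&=r\Big(\sum_d\gamma_d\big(2-\tfrac14\gamma_d\big)+o(1)\Big).
\end{align*}
We have $\sum_d\gamma_d=q$ and $\sum_{d\in G[p]}\gamma_d=|G[p]|\,(1-\ind{\chi\in G[p]^\perp})$. Put $\kappa=r\omega|G[p]|$ and $\lambda=rq+\kappa$. Since $\omega$ has order $t^{1/4}$, both $r\sqrt t$ and $r^2$ are $o(\kappa)$. It follows that $-\log F_\chi(U)=\lambda-\kappa(\ind{\chi\in G[p]^\perp}+o(1))$. Finally, $-\log Q_\chi(U)\geq1-Q_\chi(U)\geq(\frac32-o(1))\lambda$.
\end{proof}

By Proposition \ref{prop:split}, each splitting produces rich families on smaller groups, so the two splittings can be iterated. Recall that a subgroup is \emph{fully invariant} if every endomorphism of $G$ maps it into itself.

\begin{definition}
Write the odd part of the exponent of $G$ as $p_1\cdots p_k$, with primes $p_1\leq\cdots\leq p_k$. A subgroup is \emph{admissible} if it is fully invariant and its elements of odd order form the subgroup $G[p_1\cdots p_i]$ for some $0\leq i\leq k$.
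\end{definition}

\begin{lemma}
\label{lem:induct}
A rich family $\C$ contains $D_H$ for every admissible subgroup $H$.
\end{lemma}
\begin{proof}
We use induction on $|G|$. The channels $D_G$ and $D_{\{0\}}$ are limits of channels $\Gamma_t\in\C$, so assume $H\neq\{0\},G$. It is enough to show that one of the following holds:
\begin{itemize}
\item[(i)] $q$ is even, $H\subseteq2G$, and $H$ is admissible in $2G$;
\item[(ii)] $H\supseteq G[p]$, and $H/G[p]$ is admissible in $G/G[p]$.
\end{itemize}
Indeed, in case (i) the family $\C_{2G}$ is rich by Lemma \ref{lem:double} and Proposition \ref{prop:split}. By induction it contains the projection of $2G$ modulo $H$, whose extension is $D_H$. In case (ii) we use Lemma \ref{lem:torsion} and the pullback from $\C_{G/G[p]}$ in the same way.

If $q$ is odd, then $p=p_1$ and $H=G[p_1\cdots p_i]$ with $i\geq1$. The group $G/G[p]$ has exponent $p_2\cdots p_k$, and $H/G[p]=(G/G[p])[p_2\cdots p_i]$. So (ii) holds.

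Let $q$ be even. Passing to $2G$ or $G/G[2]$ does not affect the odd part, so only full invariance has to be checked. We first note that every endomorphism $f$ of $2G$ extends to $G$. To see this, write $G=\bigoplus_i\langle e_i\rangle$. Send $e_i$ to $f(e_i)$ if $e_i$ has odd order, and to any $y_i$ with $2y_i=f(2e_i)$ if it has even order. In both cases the order of $e_i$ annihilates the image, so this defines an extension. Hence a fully invariant subgroup of $G$ that lies in $2G$ is fully invariant in $2G$. This gives (i) when $H\subseteq2G$.

Otherwise, pick $x\in H\setminus2G$ and a homomorphism $G\to\Z_2$ that sends $x$ to $1$. For each $d\in G[2]$, composing it with $1\mapsto d$ gives an endomorphism that sends $x$ to $d$. Thus $G[2]\subseteq H$. The isomorphism $G/G[2]\to2G$ induced by doubling maps $H/G[2]$ onto $2H$, which is fully invariant in $G$ and hence in $2G$. So (ii) holds.
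\end{proof}

\begin{theorem}
\label{thm:qsc}
Let $G$ be a finite Abelian group and let $W$ be a non-erasure generalized $q$-symmetric channel. Every admissible subgroup of $G$ is a level of $W$.
\end{theorem}
\begin{proof}
The closure $\C$ of the set of synthetic channels of $W$ is a closed family. For $\chi\neq1$, we have $|\hat P(\chi)|=|\eta|$. Hence $F_\chi(W^{-n})=(\E\eta^2)^{2^n}$ and $Q_\chi(W^{-n})=(\E\eta^4)^{2^n}$. As $W$ is non-erasure, $0<\E\eta^4<\E\eta^2<1$. Lemma \ref{lem:clt}, with $\theta\equiv1$, shows that $\C$ is rich. Now apply Lemma \ref{lem:induct} and Proposition \ref{prop:test}.
\end{proof}

\begin{corollary}
\label{cor:exact}
Let $G=\Z_n^r$, where $n$ has at most one odd prime divisor. The levels of every non-erasure generalized $q$-symmetric channel are exactly the characteristic subgroups of $G$, namely $G[m]$ for $m\mid n$. For $r=1$, every subgroup is a level.
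\end{corollary}
\begin{proof}
Elements of $\Z_n^r$ of equal order lie in one orbit of $\Aut(G)$, so the characteristic subgroups are the $G[m]$. They are all admissible. Combine Theorems \ref{thm:upper} and \ref{thm:qsc}.
\end{proof}

\begin{example}
Consider a $q$-symmetric channel that is neither perfect nor useless. Over $\Z_6$ it has exactly four levels, with capacities $0$, $\log2$, $\log3$ and $\log6$, so its levels do not form a chain. Over $\Z_{2^a}$ it has exactly $a+1$ levels. Over any Abelian $2$-group, all fully invariant subgroups are among its levels.
\end{example}

\section{Discussion}
\label{sec:disc}

Theorems \ref{thm:upper} and \ref{thm:sharp} identify the largest level set of an $A$-symmetric channel for every finite group and every $A\leq\Aut(G)$. For $q$-symmetric channels, our result is not complete for all Abelian groups. If $q=2^ap_1\cdots p_k$ with odd primes $p_i$, Theorem \ref{thm:qsc} gives $(a+1)(k+1)$ levels over $\Z_q$ to every such channel that is neither perfect nor useless. For composite $q$, this exceeds the two levels expected in \cite{Nasser} from the simulations of \cite{GYB}. Our proof uses very long sign sequences and gives no useful lower bound on the frequencies of these levels.

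We do not know whether every characteristic subgroup of a finite Abelian group is a level of these channels. Two small undecided cases are the subgroup of order $5$ in $\Z_{15}$, and the subgroup generated by $(1,2)$ in $\Z_2\times\Z_8$, which is characteristic but not fully invariant.

\end{document}
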